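# Minimax Rates for Online Learning with Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar and Sinha studied online learning with convex losses and adversarial, strongly convex constraints. They obtained $O(\log T)$ regret and $O_d(\log T)$ violation whenever the signed cumulative violation ($\mathsf{SCV}$) ends non-negative. We determine how far these bounds can be improved, up to constant factors, for every dimension $d\ge2$ and horizon $T\ge2$.

Let $V=\log\min\{d,T\}$. Under their assumption, the minimax regret is $\Theta(\sqrt{V\log T})$ and the minimax violation is $\Theta(V)$. In fixed dimension the optimal rates are therefore $\sqrt{\log T}$ and a constant. Under the weaker assumption $\mathsf{SCV}_T\ge-B$, with $0\le B\le T$, the minimax regret is
$$\Theta\Big(\sqrt{(V+B)\log\big(e+T/(V+B)\big)}\Big).$$
One anytime algorithm attains all these rates. With no assumption on the sign of the $\mathsf{SCV}$, it still has $O(\sqrt T)$ regret and $\mathsf{SCV}_T\le O(V)$. Finally, against agile adversaries, whose constraint is never slack at the learner's action, the minimax regret drops to $\Theta(V)$.

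## 1 Introduction

Constrained online convex optimization (COCO) is played on a compact convex set $\mathcal X\subset\mathbb R^d$. In round $t$ the learner chooses $x_t\in\mathcal X$. An adversary sees $x_t$ and then reveals a convex loss $f_t$ and a convex constraint function $g_t$, both $G$-Lipschitz on $\mathcal X$. Put
$$S_t=\{x\in\mathcal X: g_1(x)\le0,\dots,g_t(x)\le0\},\qquad S_0=\mathcal X .$$
The regret, the cumulative constraint violation and the signed cumulative violation are
$$\mathsf{Regret}_T=\sum_{t\le T}f_t(x_t)-\min_{x\in S_T}\sum_{t\le T}f_t(x),\qquad \mathsf{CCV}_T=\sum_{t\le T}g_t(x_t)^+,\qquad \mathsf{SCV}_T=\sum_{t\le T}g_t(x_t).$$

We work in the setting of Sarkar and Sinha [1, §4.3].

**Assumption 1.1.** The set $S_T$ is nonempty, and every $g_t$ is $\mu$-strongly convex.

They run nested projected gradient descent on $f_t+g_t$. If the play ends with $\mathsf{SCV}_T\ge0$, this gives $O(\log T)$ regret and $O_d(\log T)$ violation, although the losses are merely convex. Their motivating example is an *agile* adversary, which ensures $g_t(x_t)\ge0$ in every round.

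The lower bounds in [1] do not cover this setting. They keep the learner waiting with $g_t\equiv0$, which strong convexity forbids. We show that in fixed dimension neither logarithmic bound is optimal, and we find the correct rates.

**Key ideas.** A strongly convex constraint is strictly negative between any two feasible points. Positive violation therefore acts as credit for the adversary, and the credit is spent whenever the learner hedges between feasible points. Our adversary first earns $\Theta(\log\min\{d,T\})$ credit. It then spends the credit on a small ball, pushing radially when the learner hedges and tangentially when it does not.

The matching algorithm chooses an action together with a *margin*, the amount by which it expects the next constraint to be slack. It follows the leader over these pairs. A mispredicted margin raises the leader's value, and the algorithm spends that gain on limiting further violation.

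### 1.1 Main Results

Throughout, $d,T\ge2$ and
$$V=\log\min\{d,T\},\qquad \Gamma_T(u)=\sqrt{u\log(e+T/u)} .$$
Implied constants depend only on $G$ and $\mu$, unless a subscript says otherwise.

**1. Upper bounds (Theorem 4.6).** Let $B_T=(-\mathsf{SCV}_T)^+$. An algorithm that knows neither $T$ nor $B_T$ guarantees
$$\mathsf{SCV}_T\le O(V),\qquad \mathsf{CCV}_T\le O(V)+B_T,\qquad \mathsf{Regret}_T\le O\big(\min\{\sqrt T,\ \Gamma_T(V+B_T)\}\big).$$

**2. Agile adversaries (Theorem 4.8).** Against an agile adversary, a variant has $O(V)$ regret and $O(V)$ $\mathsf{CCV}$.

**3. Lower bounds (Theorem 5.3).** Against every learner, an agile adversary can force $\Omega(V)$ regret and $\Omega(V)$ $\mathsf{SCV}$. For each $B\in[0,T]$, another adversary keeps $\mathsf{SCV}_T\ge-B$ and forces $\Omega(\Gamma_T(V+B))$ regret, however much violation the learner accepts.

| Adversary | $(\mathsf{Regret},\mathsf{SCV})$ in [1] | Minimax regret | Minimax $\mathsf{SCV}$ |
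|---|---|---|---|
| Agile | $O(\log T),\ O_d(\log T)$ | $\Theta(V)$ | $\Theta(V)$ |
| $\mathsf{SCV}_T\ge0$ | $O(\log T),\ O_d(\log T)$ | $\Theta(\sqrt{V\log T})$ | $\Theta(V)$ |
| $\mathsf{SCV}_T\ge-B$ | not considered | $\Theta(\Gamma_T(V+B))$ | $\Theta(V)$ |
| Unrestricted | $O(\sqrt T),\ O_d(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(V)$ |

*Table 1. Rates under Assumption 1.1. The two rates in each row are attained simultaneously. In the first two rows the minimax $\mathsf{CCV}$ is also $\Theta(V)$.*

Thus the $O(\log T)$ regret of [1] is optimal exactly when $d\ge T^{\Omega(1)}$.

The last row needs the curvature of the constraints. The affine instance of [1, §4.5] has $g_t(x_t)\ge0$ in every round, so it forces an $\mathsf{SCV}$ that grows with $T$ on every learner with $O(\sqrt T)$ regret.

**Organization.** Section 2 reviews earlier work and Section 3 collects standard tools. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 states what remains open.

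## 2 Related work

For general convex constraints, Sinha and Vaze [2] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ $\mathsf{CCV}$, using a constraint weight that grows exponentially with the violation. Sarkar and Sinha [1] removed the logarithm in fixed dimension. Sarkar and Chakrabartty [3] then made the dependence on $d$ polynomial, with the same dependence on $T$. Balasundaram, Mahendran and Vaze proved an $O(T^{1/3})$ bound in the plane [4] and a polynomial lower bound for projected gradient descent [5].

These results do not exploit strong convexity of the constraints, and we know of no improvement to [1, §4.3]. Yu and Neely [6] obtained bounded signed violation for fixed constraints under Slater's condition. Huang et al. [7] obtained logarithmic regret on a fixed curved set when the cumulative loss vector grows linearly. We assume neither condition.

Several of our ingredients come from earlier work.

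- Lifting to $\mathbb R^{d+1}$ with the norm $\|\cdot\|_\oplus$ is taken from [1]. There the extra coordinate records future step lengths and appears only in the analysis. Here it is a margin chosen by the algorithm.
- Placing a known strongly convex term in the leader's objective follows Xiao [8].
- Exponential perturbations are due to Kalai and Vempala [9]. Charging movement to an averaged support function is the Steiner point method [10, 11].
- Averaged minimizers of perturbed, regularized objectives are used for nested sets in [12, 13]. Our Lemma 4.2(a) is a variant of the first bound in [13, Lemma 2.4]. Movement is also charged to the rise of a constrained optimum in [3].
- Lemma 5.1 adapts the classical resisting oracle [14]. Tangential moves come from Abernethy et al. [15], and McMahan and Orabona [16] study both tangential and radial play. Lemma 5.2 chooses between the two according to the learner's distance from the boundary.

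## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm. The function $\Gamma_T(u)$ is nondecreasing in $T$ and $u$, and subadditive in $u$. Since $\log 2\le V\le\log T$, we have $\Gamma_T(V)=\Theta(\sqrt{V\log T})$.

Let $F$ be $\alpha$-strongly convex on a compact convex set, with minimizer $x^0$. For every point $x$ and random point $Y$ of that set,
$$F(x)\ge F(x^0)+\tfrac\alpha2|x-x^0|^2,\qquad F(\mathbb EY)\le\mathbb EF(Y)-\tfrac\alpha2\mathbb E|Y-\mathbb EY|^2. \tag{3.1}$$

**Theorem 3.1 (Steiner point; see [10]).** Let $S\subset\mathbb R^d$ be nonempty, compact and convex, and let $\gamma$ be uniform on the unit sphere. Then
$$\operatorname{st}(S):=\mathbb E\arg\max_{x\in S}\langle\gamma,x\rangle=d\,\mathbb E\big[\gamma\max_{x\in S}\langle\gamma,x\rangle\big].$$

**Theorem 3.2 (Grünbaum [17]).** If a convex subset of a convex body $K$ omits the centroid of $K$, its volume is at most $(1-1/e)\operatorname{vol}K$.

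**Normalization.** Comparing strong convexity at a midpoint with the Lipschitz bound gives $\operatorname{diam}\mathcal X\le4G/\mu$. In Section 4 we measure lengths in units of $4G/\mu$ and values in units of $16G^2/\mu$. Then $\operatorname{diam}\mathcal X\le1$, all functions are $1$-Lipschitz, and each $g_t$ is $1$-strongly convex. We let $\ell_t$ be a subgradient of $f_t$ at $x_t$ with $|\ell_t|\le1$.

## 4 COCO via a Lifted Leader

Fix $x_0\in\mathcal X$ and introduce the redundant constraint
$$g_0(x)=\tfrac12|x-x_0|^2-\tfrac12\max_{y\in\mathcal X}|y-x_0|^2 .$$
The function $\psi_t=\max_{0\le j\le t}g_j$ is $1$-Lipschitz and $1$-strongly convex, and $S_t=\{\psi_t\le0\}$. Define
$$K_t=\{(x,a):x\in\mathcal X,\ 0\le a\le-\psi_t(x)\},\qquad r_t=\operatorname{diam}S_t,\qquad h_t=-\min_{\mathcal X}\psi_t .$$
The sets $K_t$ are nonempty, compact, convex and nested.

Because $g_0$ vanishes somewhere, $\psi_t$ has a zero in $S_t$. Together with strong convexity at the midpoint of a diameter, this gives
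$$r_t^2/8\le h_t\le\min\{r_t,\tfrac12\}. \tag{4.1}$$
Let $\|(x,a)\|_\oplus=|x|+|a|$, with dual norm $\|(x,a)\|_*=\max\{|x|,|a|\}$. Since $g_t$ is $1$-Lipschitz,
$$g_t(x)+a\le\|(x,a)-z'\|_\oplus\qquad\text{for all }(x,a)\in K_{t-1},\ z'\in K_t. \tag{4.2}$$

**The leader.** Let $\xi\in\mathbb R^{d+1}$ have density proportional to $e^{-\|\xi\|_\oplus}$. For $\theta\in\mathbb R^{d+1}$ and $c\ge0$, put
$$\phi_t(\theta)=\min_{z\in K_t}\langle\theta,z\rangle,\qquad \Phi_t(\theta,c)=\mathbb E\,\phi_t(\theta+c\xi),\qquad Z_t(\theta,c)=\mathbb E\arg\min_{z\in K_t}\langle\theta+c\xi,z\rangle .$$
We use $\theta=(L,-W)$, where $L$ is a cumulative loss vector and $W>0$ rewards margin. The minimizer is almost surely unique if $c>0$, and unique by Lemma 4.1 if $c=0$. In both cases $Z_t\in K_t$ is the gradient of the concave function $\Phi_t(\cdot,c)$.

**The safe point.** Let $\hat y_t$ minimize $\psi_{t-1}$. Put $y_t=\hat y_t$ if $h_{t-1}>d^{-2}$, and $y_t=\operatorname{st}(S_{t-1})$ otherwise.

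**Epochs and parameters.** Let $R_t$ be the power of two with $R_t/2<r_{t-1}\le R_t$. An *epoch* is a maximal run of rounds with the same $R_t$. The scales of the epochs sum to at most $2$. Set
$$P=512d,\qquad c_0=dP,\qquad W^*=(dc_0)^2=2^{18}d^6,\qquad \lambda(n,A)=\Gamma_n(A)/A .$$

In each round the algorithm declares a margin $a_t\in[0,\frac12]$. The *excess* of the round is
$$v_t=\big(g_t(x_t)+a_t/2\big)^+ .$$
If $S_{t-1}$ is a single point, the algorithm plays it with $a_t=0$ and changes nothing else. Such rounds have no regret and no excess, and we ignore them below.

> **Algorithm 1 (Lifted Leader).** Initialize $L=0$, $W=A=1$ and $c=n=0$. At the start of each epoch, set the debt $q$ to $0$.
>
> If $q>0$, round $t$ is a *repayment round*. Play $x_t=y_t$ with $a_t=R_t^2/(32d)$, and set $q\leftarrow q-a_t/4$.
>
> Otherwise it is a *main round*:
> 1. If $c=0$ and $W\ge W^*$, set $c\leftarrow c_0$.
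> 2. Set $n\leftarrow n+1$, $\lambda_t=\lambda(n,A)$ and $W\leftarrow W+\lambda_t$.
> 3. Compute $(x_t,a_t)=Z_{t-1}((L,-W),c)$, play $x_t$, and observe $f_t,g_t$.
> 4. Set $L\leftarrow L+\ell_t$ and $A\leftarrow A+a_t$. Then make one of the following updates.
>    - **Type I** ($c=0$): $W\leftarrow(1+v_t/60)W$.
>    - **Type II** ($0<c<P/R_t$): $c\leftarrow\big(1+v_t/(8dR_t)\big)c$.
>    - **Type III** ($c\ge P/R_t$): $q\leftarrow q+v_t$.

### 4.1 Geometry of the Lifted Sets

**Lemma 4.1 (Quadratic growth).** Let $\theta=(L,-W)$ with $W>0$, and let $z^0$ minimize $\langle\theta,\cdot\rangle$ on $K_t$. For all $z\in K_t$ and $\omega\in\mathbb R^{d+1}$,
$$\langle\theta,z-z^0\rangle\ge\tfrac W9\|z-z^0\|_\oplus^2, \tag{4.3}$$
$$\phi_t(\theta+\omega)\ge\phi_t(\theta)+\langle\omega,z^0\rangle-3\|\omega\|_*^2/W. \tag{4.4}$$

*Proof.* Write $z=(x,a)$ and $b=-\psi_t(x)-a\in[0,\frac12]$. Then $\langle\theta,z\rangle=F(x)+Wb$, where $F=\langle L,\cdot\rangle+W\psi_t$. Hence $z^0=(x^0,-\psi_t(x^0))$, where $x^0$ minimizes $F$ on $S_t$.

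Put $p=|x-x^0|$. By (3.1), the left side of (4.3) is at least $W(p^2/2+b)\ge W(p^2/2+2b^2)$. Also $\|z-z^0\|_\oplus\le2p+b$, and $(2p+b)^2\le9(p^2/2+2b^2)$ by Cauchy–Schwarz. This proves (4.3).

Inequality (4.4) follows because $Wm^2/9-\|\omega\|_*m\ge-9\|\omega\|_*^2/(4W)$ for all $m$. ∎

**Lemma 4.2 (Smoothing).** Let $\theta=(L,-W)$ with $W>0$. Let $c'\ge c>0$ and $|\ell|\le1$. Then:

- (a) $c\,\|Z_t(\theta,c)-Z_{t-1}(\theta,c)\|_*\le\Phi_t(\theta,c)-\Phi_{t-1}(\theta,c)$.
- (b) $\Phi_t(\theta+(\ell,0),c)\ge\Phi_t(\theta,c)+\langle(\ell,0),Z_t(\theta,c)\rangle-7/W$.
- (c) $\Phi_t(\theta,c')\ge\Phi_t(\theta,c)-2dr_t(c'-c)$.
- (d) $\Phi_t(\theta,c)\ge\Phi_t(\theta,0)-9d^2c^2/W$.

*Proof.* We have $\mathbb E\xi=0$. The variable $\|\xi\|_\oplus$ has the Gamma$(d+1)$ law, with mean $d+1\le2d$ and second moment $(d+1)(d+2)\le3d^2$.

(a) The function $\Delta=\Phi_t(\cdot,c)-\Phi_{t-1}(\cdot,c)$ is the convolution of $\phi_t-\phi_{t-1}\ge0$ with the density of $c\xi$. A shift by $\omega$ multiplies this density by at most $e^{\|\omega\|_\oplus/c}$. So $\Delta(\theta+\omega)\le e^{\|\omega\|_\oplus/c}\Delta(\theta)$. Letting $\omega\to0$ in each direction gives $\|\nabla\Delta\|_*\le\Delta/c$.

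(b) Write $\xi=(\xi',\zeta)$, where $\xi'\in\mathbb R^d$ and $\zeta\in\mathbb R$ are independent. Condition on $\zeta$. If $c\zeta\le W/2$, the perturbed weight $W-c\zeta$ is at least $W/2$. Then (4.4) bounds the linearization error by $6/W$.

Otherwise consider $L\mapsto\mathbb E_{\xi'}\phi_t(L+c\xi',-W+c\zeta)$. Its gradient is the average of an $\mathcal X$-valued function against the density of $L+c\xi'$. That density is $(1/c)$-Lipschitz in $L$ for the $L^1$ norm, and $\operatorname{diam}\mathcal X\le1$. So the gradient is $(1/c)$-Lipschitz, and the error is at most $1/(2c)$. This case has probability $\frac12e^{-W/(2c)}$, so it contributes at most $e^{-W/(2c)}/(4c)\le1/W$.

(c) Since $\phi_t$ is a minimum of linear functions, $\phi_t(\theta+c'\xi)\ge\phi_t(\theta+c\xi)+(c'-c)\phi_t(\xi)$. By (4.1), $K_t$ has $\|\cdot\|_*$-diameter at most $r_t$. Hence $\mathbb E\phi_t(\xi)\ge-r_t\mathbb E\|\xi\|_\oplus\ge-2dr_t$.

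(d) Take expectations in (4.4) with $\omega=c\xi$. ∎

**Lemma 4.3 (Safe points).** In every round,
$$g_t(\hat y_t)+h_{t-1}\le3\sqrt{h_{t-1}-h_t}. \tag{4.5}$$
Put $\hat v_t=(g_t(\hat y_t)+h_{t-1}/2)^+$. For $0<\delta<1$,
$$\sum_{t:\,h_{t-1}>\delta}\hat v_t\le5\log(e/\delta),\qquad \sum_{t\le T}\hat v_t=O(\log T). \tag{4.6}$$
Finally,
$$\sum_t\Big(g_t(y_t)+\frac{r_{t-1}^2}{16d}\Big)^+=O(\log d). \tag{4.7}$$

*Proof.* The point $(\hat y_t,h_{t-1})$ minimizes $\langle(0,-1),\cdot\rangle$ on $K_{t-1}$. By (4.3), its $\|\cdot\|_\oplus$-distance to $(\hat y_{t+1},h_t)\in K_t$ is at most $3\sqrt{h_{t-1}-h_t}$. Now (4.2) gives (4.5).

If $h_{t-1}>0$, then (4.5) and the AM–GM inequality give $\hat v_t\le\frac92(1-h_t/h_{t-1})$. On the last round with $h_{t-1}>\delta$, bound the bracket by $1$. On the earlier rounds, bound it by $\log(h_{t-1}/h_t)$ and telescope. This proves the first part of (4.6). For the second, take $\delta=T^{-2}$ and note that $\hat v_t\le3/T$ on the remaining rounds.

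In (4.7), the rounds with $h_{t-1}>d^{-2}$ contribute $O(\log d)$, by (4.1) and (4.6). For the other rounds, let $w_t=\mathbb E\max_{x\in S_t}\langle\gamma,x\rangle$, which is half the mean width of $S_t$. Since $\mathbb E|\gamma_1|\ge\sqrt{2/(\pi d)}$,
$$r_t/\sqrt{2\pi d}\le w_t\le r_t/2 .$$
Let $Y$ maximize $\langle\gamma,\cdot\rangle$ on $S_t$. Then $w_t=\mathbb E\langle\gamma,Y-\mathbb EY\rangle$, so $\mathbb E|Y-\mathbb EY|^2\ge w_t^2$. By (3.1), $g_t(\operatorname{st}S_t)\le-w_t^2/2$.

Theorem 3.1 and nesting give $|\operatorname{st}S_{t-1}-\operatorname{st}S_t|\le d(w_{t-1}-w_t)$. Therefore
$$g_t(y_t)+\frac{r_{t-1}^2}{16d}\le g_t(y_t)+\frac{w_{t-1}^2}2\le(d+1)(w_{t-1}-w_t).$$
On these rounds $w_{t-1}\le\sqrt2/d$ by (4.1), so the right side sums to at most $3$. ∎

### 4.2 Regret and Violation Bounds

**Proof outline.** Excess in type I and II rounds makes $W$ or $c$ grow, which can only go on for a limited time. Excess in type III rounds is offset by the margins of repayment rounds. Each of these three responses costs regret. The cost is covered by the rise of $\Phi$ caused by the constraint that produced the excess.

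By (4.1) and (4.2), every main round has $v_t\le2R_t\le2$. Debt is added only when $q\le0$ and repaid only when $q>0$. So throughout an epoch of scale $R$,
$$-\frac{R^2}{128d}\ \le\ q=\sum_{\text{type III}}v_t-\frac14\sum_{\text{repayment}}a_t\ \le\ 2R, \tag{4.8}$$
where the sums run over the rounds of that epoch so far.

**Lemma 4.4 (Excess bound).** Algorithm 1 satisfies
$$\sum_{t\le T}v_t\le O(V)+\frac14\sum_{t\le T}a_t .$$
Moreover, if some type I round $t\le T$ ends with $W\ge W^*$, then $\log d=O(V)$.

*Proof.* *Type I rounds.* Each one multiplies $W$ by at least $e^{v_t/120}$. Hence, for $M\ge1$, those starting with $W<M$ have total excess at most $120\log M+2$. Taking $M=W^*$ bounds all type I excess by $O(\log d)$.

We also need a bound in terms of $T$. Taking $M=T^2$ handles the rounds that start with $W<T^2$. In any other type I round, put $z_t=(x_t,a_t)$ and $\hat z=(\hat y_t,h_{t-1})$. By (4.3), the optimality of $z_t$, and $|L|\le T$,
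$$\tfrac W9\|z_t-\hat z\|_\oplus^2\le\langle(0,-W),z_t-\hat z\rangle\le\langle(L,0),\hat z-z_t\rangle\le T\|z_t-\hat z\|_\oplus .$$
Thus $v_t\le\hat v_t+9/T$. By (4.6), the type I excess is $O(\log T)$, and hence $O(V)$.

It follows that, as long as $c=0$,
$$W\le\Big(1+\sum_t\lambda_t\Big)\exp\Big(\sum_tv_t/60\Big)\le T^{O(1)} .$$
If $W$ reaches $W^*$, then $d\le T^{O(1)}$, which proves the second claim. All other kinds of round occur only after this, so for them we may assume $\log d=O(V)$.

*Type II rounds.* The update replaces $c$ by some $c'\le2c$. Since $R_t<P/c$,
$$v_t=8dR_t\frac{c'-c}{c}\le16dP\Big(\frac1c-\frac1{c'}\Big).$$
These terms sum to at most $16dP/c_0=16$.

*Type III rounds.* Summing (4.8) over the epochs bounds their excess by $4+\frac14\sum_ta_t$.

*Repayment rounds.* Here $a_t/2\le r_{t-1}^2/(16d)$, so (4.7) bounds their excess by $O(\log d)$. ∎

Let $\Psi_t=\Phi_t((L,-W),c)$, evaluated at the end of round $t$.

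**Lemma 4.5 (Regret bound).** Let $L$ and $A$ have their values after round $T$. For every $x^\star\in S_T$, we have $\Psi_T\le\langle L,x^\star\rangle$ and
$$\sum_{t\le T}\big(f_t(x_t)-f_t(x^\star)\big)\le O(\Gamma_T(A))+\Psi_T-\langle L,x^\star\rangle .$$

*Proof.* The first claim holds because $(x^\star,0)\in K_T$ and $\mathbb E\xi=0$. For the second we track the potential. It starts at $\Psi_0=-h_0\ge-\frac12$, and it does not decrease in repayment rounds.

Consider a main round, and let $\theta$, $W=W_t$ and $c$ be the values used in step 3. Step 1 takes effect at most once, and it lowers the potential by at most $9$, by Lemma 4.2(d). Step 2 lowers it by at most $\lambda_ta_t$, since concavity gives
$$\Phi_{t-1}(\theta+(0,\lambda_t),c)\le\Phi_{t-1}(\theta,c)+\lambda_ta_t .$$
For the rest of the round, put
$$(x',a')=Z_t(\theta,c),\qquad m=\|(x_t,a_t)-(x',a')\|_\oplus,\qquad \Delta=\Phi_t(\theta,c)-\Phi_{t-1}(\theta,c).$$

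*Type I.* By (4.3) on $K_{t-1}$, we have $\Delta\ge Wm^2/9$. Step 4 adds $(\ell_t,-\beta)$ to $\theta$, where $\beta=Wv_t/60$. By (4.4) on $K_t$,
$$\Psi_t-\Phi_{t-1}(\theta,0)\ge\frac{Wm^2}9+\langle\ell_t,x_t\rangle-m-\beta a'-\frac{3(1+\beta^2)}W .$$
If $v_t>0$, then (4.2) gives $v_t+a_t/2\le m$, so $\beta\le Wm/60$ and $a'\le3m$. Hence $\beta a'+3\beta^2/W\le Wm^2/18$, and this also holds if $v_t=0$. In addition, $m\le Wm^2/18+9/(2W)$. So the right side is at least $\langle\ell_t,x_t\rangle-8/W$.

*Types II and III.* Lemma 4.2(a) and (4.2) give $|x_t-x'|\le\Delta/c\le\Delta/2$ and $v_t\le m\le2\Delta/c$. By Lemma 4.2(b),
$$\Phi_t(\theta+(\ell_t,0),c)-\Phi_{t-1}(\theta,c)\ge\langle\ell_t,x_t\rangle-\frac7W+\frac{cv_t}4 .$$
In type II, raising $c$ costs at most $cv_t/4$, by Lemma 4.2(c). In type III, we keep a surplus of $cv_t/4\ge128d\,v_t/R_t$.

*Repayment rounds.* Suppose an epoch of scale $R$ contains $k$ of them. Their regret is at most $kR$, because $y_t$ and $x^\star$ both lie in $S_{t-1}$. The lower bound in (4.8) gives
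$$kR\le R+\sum_{\text{type III}}128d\,v_t/R .$$
The surplus therefore pays for all repayment rounds, up to an additive $2$.

Adding these estimates and using the convexity of the losses,
$$\sum_{t\le T}\big(f_t(x_t)-f_t(x^\star)\big)\le12+\sum_{\text{main}}\Big(\lambda_ta_t+\frac8{W_t}\Big)+\Psi_T-\langle L,x^\star\rangle .$$
Appendix A shows that the sum on the right is $O(\Gamma_T(A))$. Since $\Gamma_T(A)\ge1$, the lemma follows. ∎

**Theorem 4.6 (Performance of Algorithm 1).** Under Assumption 1.1, for every $T\ge2$ and with $B_T=(-\mathsf{SCV}_T)^+$,
$$\mathsf{SCV}_T\le O(V),\qquad \mathsf{CCV}_T\le O(V)+B_T,\qquad \mathsf{Regret}_T\le O\big(\min\{\sqrt T,\ \Gamma_T(V+B_T)\}\big).$$

*Proof.* Since $g_t(x_t)\le v_t-a_t/2$, Lemma 4.4 gives
$$\mathsf{SCV}_T\le O(V)-\tfrac14\sum_ta_t .$$
This proves the first bound and shows that $\frac14\sum_ta_t\le O(V)+B_T$. The second bound follows from $\mathsf{CCV}_T\le\sum_tv_t$ and Lemma 4.4.

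Finally, $A\le1+\sum_ta_t$. Hence $A=O(V+B_T)$ and $A\le T$, and Lemma 4.5 gives the regret bound. ∎

### 4.3 An Application: Agile Adversaries

Against an agile adversary the regret can also be made independent of the horizon. For a compact convex $\mathcal Y\subset\mathcal X$ that meets $S_{t-1}$, the *centroid rule on $\mathcal Y$* plays the $x$-part of the centroid of $K_{t-1}\cap(\mathcal Y\times\mathbb R)$.

**Lemma 4.7.** After $j$ rounds of the centroid rule on $\mathcal Y$ against an agile adversary, $S_t\cap\mathcal Y$ is empty or has diameter at most $4e^{-j/(7d)}$.

*Proof.* Let $y$ minimize $\psi_t$ on $\mathcal Y$, and put $h=-\psi_t(y)$. If $h\le0$, then $S_t\cap\mathcal Y$ has at most one point. So assume $h>0$, and take volumes relative to the affine hull of $\mathcal Y$.

Each of the $j$ centroids had a positive last coordinate. By agility, each was removed by the constraint of its round. By Theorem 3.2, $K_t\cap(\mathcal Y\times\mathbb R)$ has volume at most $(1-1/e)^j\operatorname{vol}\mathcal Y$.

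This set contains $\big(y+\frac h2(\mathcal Y-y)\big)\times[0,h/2]$. Hence $(h/2)^{d+1}\le(1-1/e)^j$. As in (4.1), the diameter is at most $\sqrt{8h}\le4e^{-j/(7d)}$. ∎

**Theorem 4.8.** Under Assumption 1.1, there is an anytime algorithm with $\mathsf{Regret}_T\le O(V)$ and $\mathsf{CCV}_T\le O(V)$ against every agile adversary.

*Proof.* Fix $x^\star\in S_T$ and put $\delta=d^{-2}$. The algorithm has four stages, and the horizon may end during any of them.

*Stage 1.* Run Algorithm 1 until a round ends with $W\ge W^*$. All these rounds have type I. By (A.1), the number $\tau$ of rounds played is at most $\min\{T,4(W^*)^2\}$, so $\log\tau=O(V)$. Agility gives $B_\tau=0$, so $A=O(V)$. By Theorem 4.6, the regret and violation of this stage are $O(V)$.

Suppose the stage is completed. Then $\log d=O(V)$ by Lemma 4.4. Let $\bar x$ be the $x$-part of $Z_\tau((L,-W),0)$, and put $\rho=|x^\star-\bar x|$. Inequality (4.3) gives $\Psi_\tau\le\langle L,x^\star\rangle-W^*\rho^2/9$. By Lemma 4.5, the regret of the stage is in fact at most
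$$O(V)-W^*\rho^2/9. \tag{4.9}$$

*Stage 2.* Run the centroid rule on $\mathcal Y=\{x\in\mathcal X:|x-\bar x|\le2\delta\}$ for $\lceil7d\log(5/\delta)\rceil$ rounds. Stop early if $\operatorname{dist}(\bar x,S_t)>\delta$.

The violation is at most $1$ in the last round and at most $3\delta$ in each earlier one, so it totals $O(1)$. The regret is at most
$$O(d\log d)(\rho+2\delta)\le O(1)+W^*\rho^2/18 .$$
If $\rho\le\delta$, the stage does not stop early, and it ends with $\operatorname{diam}(S_t\cap\mathcal Y)<\delta$ by Lemma 4.7. A segment from $x^\star$ to a point of $S_t\setminus\mathcal Y$ would have length at least $\delta$ inside $\mathcal Y$. So in this case $S_t\subset\mathcal Y$ and $r_t<\delta$.

*Stage 3.* While $r_{t-1}>\delta$, play $\hat y_t$. This stage is empty unless $\rho>\delta$. Its violation is $O(\log d)$, by (4.1) and (4.6).

Agility and (4.5) give $h_t\le h_{t-1}-h_{t-1}^2/9$, so $1/h_t$ grows by at least $1/9$ per round. In the $j$th round of the stage, $h_{t-1}\le9/j$ and hence $r_{t-1}\le9/\sqrt j$. The stage therefore lasts at most $81/\delta^2$ rounds. Its regret is at most $162/\delta$, which is less than $W^*\rho^2/18$ when $\rho>\delta$.

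*Stage 4.* Run the centroid rule on $\mathcal X$. The regret and the violation of a round are each at most $r_{t-1}$. By Lemma 4.7, each sums to at most
$$\sum_{j\ge0}\min\{\delta,4e^{-j/(7d)}\}=O(1).$$

The negative term in (4.9) cancels the terms $W^*\rho^2/18$ from Stages 2 and 3. ∎

## 5 Lower Bounds

In this section $\mathcal X$ is the unit ball of $\mathbb R^d$, $\mu=1$ and $G=3$. The bounds hold for every sequence of actions, so they also cover randomized learners.

**Construction of the adversarial instance.** The first phase accumulates positive violation while keeping a small ball feasible. The second phase trades that violation for regret on the ball. Once the comparator $x^\star$ is determined, any remaining rounds are *padded* with $f_t=0$ and $g_t(x)=\frac12|x-x^\star|^2$. Padding keeps $x^\star$ feasible, adds no regret against it, and has $g_t(x_t)\ge0$.

### 5.1 Earning Credit

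**Lemma 5.1.** Let $1\le n\le d$. In $n$ rounds the adversary can ensure that $g_t(x_t)>0$ in every round and that
$$\sum_{t\le n}g_t(x_t)\ge\tfrac18\log(n+1),$$
while $S_n$ contains a ball of radius $1/(12(n+1))$.

*Proof.* Put $\delta_t=1/(t+1)$ and $o_0=0$. In round $t$, let $u_t$ be the $t$th coordinate vector, with its sign chosen so that $\langle u_t,x_t\rangle\le0$. Set $o_t=o_{t-1}+\delta_tu_t$ and
$$g_t(x)=\tfrac12|x-o_t|^2-\langle u_t,x-o_t\rangle-\tfrac34\delta_t .$$
We have $|o_t|\le\sqrt{\pi^2/6-1}<0.81$, so $g_t$ is $3$-Lipschitz on $\mathcal X$.

Since $\langle u_t,o_t\rangle=\delta_t$, we get $g_t(x_t)\ge\delta_t/4$. The sum is therefore at least $\frac14\log\frac{n+2}2\ge\frac18\log(n+1)$.

Next, $\langle u_t,o_n-o_t\rangle=0$ and $|o_n-o_t|^2\le\sum_{j>t}\delta_j^2\le\delta_t$. Hence $g_t(o_n)\le-\delta_t/4\le-\delta_n/4$ for all $t\le n$. The ball of radius $\delta_n/12$ about $o_n$ lies in $\mathcal X$, and the Lipschitz bound shows that it is feasible. ∎

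### 5.2 Trading Credit for Regret

**Lemma 5.2.** Let $\mathcal B\subset\mathcal X$ be a ball of radius $\rho$. Let $N\ge1$ be an integer, let $1\le s\le\sqrt N$, and put $\Lambda=\log(e+N/s^2)$. In at most $N$ rounds, with constraints that hold on all of $\mathcal B$, the adversary can ensure that for some $x^\star\in\mathcal B$,
$$\sum_tg_t(x_t)\ge-2\rho^2s^2\Lambda,\qquad \sum_t\big(f_t(x_t)-f_t(x^\star)\big)\ge\tfrac13\rho s\Lambda .$$

*Proof.* Let $o$ be the center of $\mathcal B$. For unit vectors $b_t$ chosen below, the adversary plays
$$g_t(x)=\tfrac12\big(|x-o|^2-\rho^2\big),\qquad f_t(x)=-\langle b_t,x-o\rangle+\operatorname{dist}(x,\mathcal B).$$
Both functions are $2$-Lipschitz. The distance term removes any benefit from leaving $\mathcal B$.

Write the projection of $x_t$ onto $\mathcal B$ as $o+\rho p_t$, and call $\sigma_t=1-|p_t|\in[0,1]$ its *depth*. Then
$$g_t(x_t)\ge-\rho^2\sigma_t,\qquad f_t(x_t)\ge-\rho\langle b_t,p_t\rangle. \tag{5.1}$$

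Let $M_t=b_1+\dots+b_t$ and $m_t=|M_t|$, with $M_0=0$. The adversary has two moves.

- **Radial.** If $\sigma_tm_{t-1}\ge s$, take $b_t=M_{t-1}/m_{t-1}$.
- **Tangential.** Otherwise take $b_t\perp M_{t-1}$ with $\langle b_t,p_t\rangle\le0$. This is possible because $d\ge2$.

In both cases $m_t^2\ge m_{t-1}^2+1$, so $m_t\ge\sqrt t$.

Put $I_t=m_t-m_{t-1}-\langle b_t,p_t\rangle$. We claim that every round satisfies both
$$I_t\ge\frac{\sigma_t}{3s}\qquad\text{and}\qquad I_t\ge s\log\frac{m_t+s}{m_{t-1}+s}. \tag{5.2}$$

After a radial move, $m_t=m_{t-1}+1$. So $I_t\ge\sigma_t\ge s/m_{t-1}$, which implies both inequalities.

After a tangential move, $m_t^2=m_{t-1}^2+1$ and $I_t\ge m_t-m_{t-1}$. The second inequality holds because $m\mapsto s\log(m+s)$ is $1$-Lipschitz on $[0,\infty)$. For the first, $\sigma_t(2m_{t-1}+1)\le2s+1\le3s$, and so
$$m_t-m_{t-1}=\frac1{m_t+m_{t-1}}\ge\frac1{2m_{t-1}+1}\ge\frac{\sigma_t}{3s}.$$
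This proves (5.2).

Stop after the first round $k$ at which $\sum_{t\le k}\sigma_t\ge s^2\Lambda$ or $k=N$. The total depth is at most $s^2\Lambda+1\le2s^2\Lambda$. With (5.1), this gives the bound on the constraints.

Take $x^\star=o+\rho M_k/m_k$, whose total loss is $-\rho m_k$. By (5.1), the regret against it is at least $\rho\sum_{t\le k}I_t$. If the depth threshold was reached, the first inequality in (5.2) gives $\sum_tI_t\ge s\Lambda/3$. Otherwise $k=N$, and the second gives
$$\sum_tI_t\ge s\log(1+\sqrt N/s)\ge s\Lambda/2 .$$
The last step uses $(1+\sqrt u)^2\ge e+u$ for $u\ge1$. ∎

### 5.3 The Minimax Lower Bounds

**Theorem 5.3.** Let $d,T\ge2$ and fix any learner.

1. There is an agile adversary that forces $\mathsf{SCV}_T\ge V/8$ and $\mathsf{Regret}_T\ge V/8$.
2. For every $B\in[0,T]$, there is an adversary that ensures $\mathsf{SCV}_T\ge-B$ and $\mathsf{Regret}_T=\Omega(\Gamma_T(V+B))$.

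Both adversaries satisfy Assumption 1.1, and the implied constant is absolute.

*Proof.* For part 1, apply Lemma 5.1 with $n=\min\{d,T\}$ and losses $f_t=g_t$. Then pad with any $x^\star\in S_n$. Since $f_t(x^\star)\le0$, both bounds follow.

For part 2 we give two adversaries.

*Using earned credit.* Put
$$n=\min\{d,\lfloor T^{1/4}\rfloor\},\qquad N=\lceil T/2\rceil,\qquad s=N^{1/4},\qquad \rho=\frac1{30s}\sqrt{\frac V{\log T}} .$$
Then $n+N\le T$. Run Lemma 5.1 with zero losses. Since $\log(n+1)\ge V/4$, it earns a violation of at least $V/32$.

We have $n+1\le2^{5/4}s$ and $V\le\log T$, so $\rho\le1/(12(n+1))$. A ball of radius $\rho$ is therefore feasible. Run Lemma 5.2 on it and pad.

Here $\Lambda=\log(e+\sqrt N)$ lies between $\frac13\log T$ and $2\log T$. Consequently,
$$\mathsf{SCV}_T\ge\frac V{32}-\frac V{225}>0,\qquad \mathsf{Regret}_T\ge\frac{\sqrt{V\log T}}{270}=\Omega(\Gamma_T(V)).$$
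This settles the case $B<1$.

*Using the allowance $B\ge1$.* Skip the first phase. Apply Lemma 5.2 to a ball centered at the origin, with $N=T$, $s=\sqrt B$ and $\rho=1/\sqrt{2\Lambda}$, where now $\Lambda=\log(e+T/B)$. After padding,
$$\mathsf{SCV}_T\ge-B,\qquad \mathsf{Regret}_T\ge\Gamma_T(B)/(3\sqrt2).$$

Since $\Gamma_T(V+B)\le\Gamma_T(V)+\Gamma_T(B)$, the stronger of the two adversaries proves part 2. ∎

Theorems 4.6, 4.8 and 5.3 together give Table 1. The lower bound on regret in its last row is the case $B=T$.

## 6 Conclusion and an Open Problem

For strongly convex constraints, we have determined the minimax regret and signed violation for all $d,T\ge2$. In fixed dimension, the two conditions on the adversary considered in [1] turn out to differ. Agility permits constant regret, while non-negative terminal $\mathsf{SCV}$ leads to regret of order $\sqrt{\log T}$.

These results do not settle the $\mathsf{CCV}$ for general convex constraints. Our algorithms also store every constraint and evaluate expectations and centroids exactly. It is open whether the same rates can be reached with one gradient step and one projection per round.

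## Appendix A. The Sums in Lemma 4.5

Index the main rounds by $n$. Put $A_n=1+a_1+\dots+a_n$, and let $A$ be the final value. Since $a_n\le\frac12$, we have $A_n\le\frac32A_{n-1}$, $A_{n-1}\le n$ and $A\le T$. The function $\lambda(n,u)=\sqrt{\log(e+n/u)/u}$ increases in $n$ and decreases in $u$.

**The sum of $\lambda_na_n$.** For $u\in[A_{n-1},A_n]$ we have $\lambda_n\le\frac32\Gamma_T(u)/u$. Also $\Gamma_T(Ay)\le\Gamma_T(A)\sqrt{y\log(e/y)}$ for $0<y\le1$. Therefore
$$\sum_n\lambda_na_n\le\frac32\int_0^A\frac{\Gamma_T(u)}u\,du\le\frac32\,\Gamma_T(A)\int_0^1\sqrt{\frac{\log(e/y)}y}\,dy=O(\Gamma_T(A)).$$

**The sum of $1/W_n$.** Keeping only the increments $\lambda_j$ with $n/2\le j\le n$ gives
$$W_n\ge\tfrac n2\,\lambda\big(n/2,\min\{A,n\}\big)\ge\sqrt n/2. \tag{A.1}$$
The rounds with $n\le A$ contribute $O(\sqrt A)$. For $k\ge0$, the first inequality in (A.1) shows that the rounds with $2^kA<n\le2^{k+1}A$ contribute $O\big(\sqrt{A/(k+1)}\big)$. Only $k<\log_2(T/A)$ can occur, so
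$$\sum_n\frac1{W_n}=O\Big(\sqrt{A\log(e+T/A)}\Big)=O(\Gamma_T(A)).\qquad∎$$
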